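# What Can Gradient Descent Compute on Convex Losses? A Converse to Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds limit how much the output of gradient descent (GD) can change when training examples are replaced. We ask for the converse: which maps from datasets to models are the output of GD on some convex loss?

For $T$ steps of size $\eta$ on $L$-Lipschitz losses, nonsmoothness is known to add $\eta L\sqrt T$ to the stability. We show that within this radius GD is universal. Every map from datasets to a ball of radius $c\eta L\sqrt T$ in $\mathbb R^m$ is computed exactly, in the first $m$ coordinates, by GD or two-pass SGD on a convex loss in dimension $9m+2$.

Smoothness does not prevent this unless the step size is small. On $\beta$-smooth losses GD is universal as soon as $\eta>2/\beta$, after a logarithmic number of steps, with sharp radius $\eta L\sqrt{(1-2/(\eta\beta))T}$. We also determine, up to constants, the largest modulus of continuity for which every rule is computed by GD. As applications, we obtain stability lower bounds that survive random initialization, and tight generalization bounds for smooth losses with $\eta>2/\beta$.

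## 1 Introduction

Fix a step size $\eta$ and a number of steps $T$. Every loss function then turns gradient descent into a *learning rule*, a map $\Phi$ from datasets to vectors. Much of the theory of stochastic convex optimization consists of properties shared by all the rules that arise from convex losses.

The best known such property is stability. Hardt et al. (2016) proved that if the loss is convex, $L$-Lipschitz and $\beta$-smooth, and $\eta\le 2/\beta$, then replacing one of $n$ examples moves the output by $O(\eta LT/n)$. Bassily et al. (2020) removed the smoothness assumption and found the sharp bound
$$\Theta\big(\eta L\sqrt T+\eta LT/n\big).$$

Sharpness means that one loss and one pair of datasets attain the bound. It does not say what else is true of these rules. The displacement $\eta L\sqrt T$ could be confined to special directions, or depend on the data only in simple ways. This leads to our question:

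> *Is every sufficiently stable learning rule the output of gradient descent on a convex loss?*

### 1.1 Our Results

Examples come from a finite set of size $q$. A rule $\Phi$ with values in $\mathbb R^m$ is *realizable* if there is a loss for which the first $m$ coordinates of the output of GD equal $\Phi(S)$ on every dataset $S$. Let $\mathcal R(L,\beta)$ be the set of rules realizable by convex, $L$-Lipschitz, $\beta$-smooth losses, with $\beta=\infty$ denoting the nonsmooth case. Let $\mathfrak B(r)$ be the set of *all* rules whose outputs have norm at most $r$. For $\beta\ge 2/\eta$, put
$$\varepsilon=1-\frac{2}{\eta\beta},\qquad \rho=\eta L\sqrt{\varepsilon T}.$$
When $0<\varepsilon<1$, we assume $T\gtrsim(\log n)/\varepsilon$.

Our first result (Theorem 4.6) describes what is gained by leaving the regime $\eta\le2/\beta$:
$$\mathcal R(L/2,\,2/\eta)+\mathfrak B(c\rho)\ \subseteq\ \mathcal R(L,\beta)\ \subseteq\ \mathcal R(L,\,2/\eta)+\mathfrak B(\sqrt2\rho).$$
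The gain is an arbitrary function of the data, of size $\Theta(\rho)$.

For example, the textbook step size $\eta=R/(L\sqrt T)$ gives $\rho=R$ in the nonsmooth case. So any rule with outputs of norm at most $cR$ is GD on a convex loss, whether it trains a neural network or solves a system of parity equations. In the nonsmooth case we can prescribe the entire trajectory, for SGD as well as GD, in a dimension independent of $n$, $q$ and $T$ (Theorem 4.1).

Our second result (Theorem 5.3) answers the question above. Suppose that replacing $k$ examples moves a rule by at most $\omega(k)$. Up to constants and a translation, all such rules are realizable if and only if
$$\omega(k)\ \lesssim\ \rho+\frac{\eta LT}{n}\cdot\frac{k}{\sqrt{\min\{k,q\}}}\qquad(1\le k\le n).$$
For bounded $q$ this matches the stability bound, so stability characterizes realizability. For large $q$ it does not: a suitably scaled count of distinct examples is stable but not realizable. Table 1 summarizes the case $q\ge n$.

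| Losses | $k$ replacements move GD by at most | Largest modulus for which all rules are realizable |
|---|---|---|
| $\beta=2/\eta$ | $\eta Tk/n$ | $\eta T\sqrt k/n$ |
| $2/\eta<\beta<\infty$ | $\eta\sqrt{\varepsilon T}+\eta Tk/n$ | $\eta\sqrt{\varepsilon T}+\eta T\sqrt k/n$ |
| nonsmooth | $\eta\sqrt T+\eta Tk/n$ | $\eta\sqrt T+\eta T\sqrt k/n$ |

*Table 1: Full-batch GD with $L=1$ and $q\ge n$, up to universal constants.*

The constructions have two further consequences.

- **Lower bounds under random initialization.** Bassily et al. (2020) observed that a random initial point defeats their construction, and asked for lower bounds that are robust to randomization. We settle the case of random initialization: one loss produces the prescribed output from almost every initial point in a given ball (Section 6.1).

- **Overfitting just above $\eta=2/\beta$.** For $(\log n)/\varepsilon\lesssim T\le\varepsilon n^2$, the worst-case generalization error of GD on $\beta$-smooth convex losses is $\Theta(\eta L^2\sqrt{\varepsilon T})$. A step size of $2.01/\beta$ is thus as harmful, up to a constant, as having no smoothness (Section 6.2).

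### 1.2 Overview of Techniques

- **Upper bounds.** We compare GD on a loss with GD on a Moreau envelope of that loss, using the same data for both. The squared distance grows by at most $2\varepsilon\eta^2L^2$ per step.

- **Arbitrary rules.** A fast oscillation in auxiliary coordinates can drive a slow motion in the output coordinates. In the nonsmooth case we build one convex function on which two steps can move the iterate in any direction, depending on how ties are broken. Convexity requires a square-root embedding of the ball into a sphere. In the smooth case, each dataset excites its own oscillator, which a step size above $2/\beta$ amplifies.

- **Stable rules.** We show that every bounded Lipschitz map is, after scaling, a block of coordinates of the projection onto a convex set. On the associated smooth loss, GD travels along a straight line to the desired output.

### 1.3 Other Related Work

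Lei and Ying (2020) gave stability upper bounds for losses with Hölder continuous gradients. Amir et al. (2021) showed that the term $\eta L\sqrt T$ also appears in the excess risk of GD on nonsmooth losses. Schliserman et al. (2025) and Livni (2024) reduced the dimension needed for this, and Burla and Livni (2026) treated longer horizons. Vansover-Hager et al. (2025) proved overfitting for multi-pass SGD.

These works are the closest to ours. They steer the iterate toward a specially constructed bad direction, whereas we prescribe an arbitrary output exactly. Recording the sample in the iterate is an idea used by Schliserman et al. and by Livni. In particular, Lemma 4.3 is a version of Livni's reduction from sample-dependent subgradient oracles.

Our comparison lemma adapts the monotonicity argument of Bassily et al. (2020). Moreau smoothing was used to obtain stability by Bassily et al. (2019). Theorem 3.2(b) adapts the argument by which Amir et al. (2022) compare empirical and population trajectories. Lemma 4.2 is a one-sided form of the embedding of Assouad (1983).

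Abbe and Sandon (2020) proved that SGD on suitably designed neural networks emulates any efficient learning algorithm. Their objectives are nonconvex and efficiently computable. Ours are convex, and we make no claim of efficiency. Dauber et al. (2020) showed that implicit regularization cannot explain generalization in stochastic convex optimization. That oscillation at step sizes above $2/\beta$ produces a slow drift is familiar from work on the edge of stability (Cohen et al., 2021; Damian et al., 2023).

## 2 Notation and Preliminaries

Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive universal constants, which may change between statements.

**Datasets and rules:** The set of examples $\mathcal Z$ has size $q\ge2$, and $\mathcal S$ is the set of multisets of $n\ge2$ examples. The empirical distribution of $S\in\mathcal S$ is $\mu_S\in\mathbb R^{\mathcal Z}$. The number of replacements needed to turn $S$ into $S'$ is $\operatorname{dist}(S,S')=\frac n2\|\mu_S-\mu_{S'}\|_1$. A *rule* is a map $\Phi:\mathcal S\to\mathbb R^m$.

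**Losses and algorithms:** The class $\mathcal F(L,\beta)$ consists of all $f:\mathbb R^d\times\mathcal Z\to\mathbb R$, for any finite $d\ge m$, such that each $f(\cdot,z)$ is convex, $L$-Lipschitz and $\beta$-smooth. When $\beta=\infty$, the symbol $\nabla f$ denotes any subgradient. We study the iteration
$$x^0=0,\qquad x^{t}=x^{t-1}-\eta\sum_z\mu_t(z)\nabla f(x^{t-1},z)\qquad(1\le t\le T),\tag{1}$$
where the *batches* $\mu_t$ lie in $\mathcal M=\{\mu_S:S\in\mathcal S\}$. Full-batch GD takes $\mu_t=\mu_S$. SGD, under any sampling scheme, takes point masses, which also lie in $\mathcal M$.

The first $m$ coordinates are *visible* and the others are *hidden*. A rule $\Phi$ belongs to $\mathcal R(L,\beta)$ if, for some $f\in\mathcal F(L,\beta)$, the visible part of the full-batch iterate $x^T$ is $\Phi(S)$ for every $S$. All losses we construct are differentiable at the iterates, so the choice of subgradients plays no role in them.

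**Standing assumptions:** Throughout, $\beta\in[2/\eta,\infty]$, the numbers $\varepsilon,\rho$ are as in Section 1.1, and $T\ge2$. If $0<\varepsilon<1$, we also assume
$$T\ge C(\log n)/\varepsilon.\tag{2}$$
A logarithm is needed here. A gradient step is $(\eta\beta-1)$-Lipschitz, so one replacement moves the output by at most $2\eta LT(\eta\beta-1)^T/n$.

**Standard facts** (see Beck, 2017, Chapters 5 and 6): A convex $\beta$-smooth function $P$ satisfies
$$\langle\nabla P(x)-\nabla P(y),x-y\rangle\ge\beta^{-1}\|\nabla P(x)-\nabla P(y)\|^2.\tag{3}$$
For $\beta=\infty$ this is monotonicity of subgradients. By (3), a gradient step is nonexpansive when $\beta\le2/\eta$.

If $P$ is also $L$-Lipschitz, its Moreau envelope $P^\lambda(x)=\min_y\{P(y)+\|x-y\|^2/(2\lambda)\}$ is convex, $L$-Lipschitz and $(\lambda+1/\beta)^{-1}$-smooth. It satisfies $P-\lambda L^2/2\le P^\lambda\le P$ and
$$\nabla P^\lambda(x)=g\iff g\in\partial P(x-\lambda g).\tag{4}$$

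We also use the theorem of Kirszbraun (1934): a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

**Lemma 2.1.** *(a) Let $f\in\mathcal F(\Lambda,\eta\beta)$. There is a loss in $\mathcal F(L,\beta)$ whose iterates with step size $\eta$ are $\eta L/\Lambda$ times the iterates of $f$ with step size $1$.*

*(b) If $\Phi_1,\Phi_2\in\mathcal R(L/2,\beta)$, then $\Phi_1+\Phi_2\in\mathcal R(L,\beta)$.*

*Proof.* For (a), put $\ell=\eta L/\Lambda$ and take $(\ell^2/\eta)f(x/\ell,z)$.

For (b), add the two losses on disjoint sets of coordinates. The sum is $\beta$-smooth and $L/\sqrt2$-Lipschitz. An orthogonal change of coordinates turns it into a loss $f$ that realizes $(\Phi_1+\Phi_2)/\sqrt2$. Now take $2f(x/\sqrt2,z)$. ∎

## 3 Upper Bounds on Realizable Rules

### 3.1 The Comparison Lemma

Every trajectory stays within $\sqrt2\rho$ of a trajectory whose steps are nonexpansive.

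**Lemma 3.1.** *For every $f\in\mathcal F(L,\beta)$ there is $\tilde f\in\mathcal F(L,2/\eta)$ such that, for every sequence of batches, their iterates satisfy $\|x^t-\tilde x^t\|\le\eta L\sqrt{2\varepsilon t}$.*

*Proof.* If $\varepsilon=0$, take $\tilde f=f$. Otherwise let $\lambda=\eta\varepsilon/2$ and $\tilde f(\cdot,z)=f(\cdot,z)^\lambda$. Since $\lambda+1/\beta=\eta/2$, this loss is $2/\eta$-smooth.

Fix $t$ and $z$, and write $g=\nabla f(x^t,z)$, $\tilde g=\nabla\tilde f(\tilde x^t,z)$ and $\Delta=g-\tilde g$. By (3) and (4),
$$\langle\Delta,\,x^t-\tilde x^t+\lambda\tilde g\rangle\ge\|\Delta\|^2/\beta.$$
As $2\eta/\beta=\eta^2(1-\varepsilon)$, it follows that
$$\|x^t-\tilde x^t-\eta\Delta\|^2-\|x^t-\tilde x^t\|^2\le\eta^2\varepsilon\big(\|\Delta\|^2+\langle\Delta,\tilde g\rangle\big)=\eta^2\varepsilon\langle\Delta,g\rangle\le2\varepsilon\eta^2L^2.$$
Average over $z\sim\mu_{t+1}$, use convexity of the squared norm, and sum over $t$. ∎

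### 3.2 Upper Bounds for Several Replacements

Part (a) below is the stability bound for $k$ replacements, in which $\rho$ is paid only once. Part (b) is a further constraint that stability does not imply.

**Theorem 3.2.** *Let $\Phi\in\mathcal R(L,\beta)$.*

*(a) For all $S,S'$, we have $\|\Phi(S)-\Phi(S')\|\le3\rho+2\eta LT\operatorname{dist}(S,S')/n$.*

*(b) Suppose $S$ contains at least $b$ copies of each of $2J$ distinct examples, grouped into $J$ pairs. Then in each pair one can turn $b$ copies of one member into the other member, so that the resulting dataset $S'$ satisfies*
$$\|\Phi(S)-\Phi(S')\|\le3\rho+2\eta LT\,b\sqrt J/n.$$

*Proof.* Apply Lemma 3.1, and let $\tilde x^t$ be the iterates of $\tilde f$ on $S$. For any $S'$, the gradient step of $\tilde f$ on $S'$ is nonexpansive. Hence
$$\|\Phi(S)-\Phi(S')\|\le2\sqrt2\rho+\eta\sum_{t=0}^{T-1}\Big\|\sum_z(\mu_{S'}-\mu_S)(z)\,\nabla\tilde f(\tilde x^t,z)\Big\|.\tag{5}$$
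Part (a) follows from the triangle inequality.

For (b), choose the direction of replacement in each pair by an independent fair coin. The gradients in (5) do not depend on these coins. Each inner sum is therefore a sum of $J$ independent centered vectors of norm at most $2Lb/n$, and its expected norm is at most $2Lb\sqrt J/n$. Some outcome of the coins gives the claim. ∎

For instance, let $n$ be even and $q\ge n$, and let $\Phi(S)$ be $\eta LT/n$ times the number of distinct examples in $S$. This rule satisfies (a). With $b=1$ and $J=n/2$, the left side of (b) is $\eta LT/2$. So $\Phi$ is not realizable once $n$ and $T$ are large.

## 4 Realizing Arbitrary Rules

### 4.1 Nonsmooth Losses

An *$r$-strategy* assigns a point $\xi^t\in\mathbb R^m$ to each even $t\le T$ and each sequence of batches $(\mu_1,\dots,\mu_{t-1})$, in such a way that
$$\xi^0=0,\qquad\|\xi^t\|\le r,\qquad\|\xi^t-\xi^{t-2}\|\le2^{-14}\min\{\eta L,\ \eta^2L^2/r\}.$$
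Its dependence on the batches is otherwise unrestricted.

**Theorem 4.1.** *For every $r$-strategy there is a piecewise linear loss $f\in\mathcal F(L,\infty)$ on $\mathbb R^{9m+2}$ with the following property. For every sequence of batches and every $t\le T$, the visible part of $x^t$ equals $\xi^{2\lfloor t/2\rfloor}$. The hidden part has norm at most $\eta L$, and at even times it can be made as small as desired.*

We need two lemmas. The first is the square-root embedding.

**Lemma 4.2.** *There is a map $u$ from the ball of radius $r$ in $\mathbb R^m$ to the unit sphere of $\mathbb R^{8m+1}$ such that, for all $\xi,\xi'$,*
$$\langle u(\xi),u(\xi')\rangle\ge0,\qquad\|u(\xi)-u(\xi')\|^2\ge\frac{\|\xi-\xi'\|}{128\,r}.$$

*Proof.* Scale so that $r=1$. By volume comparison, the unit ball of $\mathbb R^m$ has a $\frac1{100}$-net $N$ with at most $201^m$ points. Likewise, the unit ball of $\mathbb R^{8m}$ contains $256^m$ points at pairwise distance at least $\frac12$. Assign a different such point $a(e)$ to each $e\in N$.

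Given $\xi$, pick a nearest net point $e_0$ and repeat with $100(\xi-e_0)$. This gives an expansion $\xi=\sum_{j\ge0}100^{-j}e_j$. Put $b(\xi)=\sum_j10^{-j}a(e_j)$, so that $\|b(\xi)\|\le10/9$.

If the expansions of $\xi$ and $\xi'$ first differ at position $j$, then
$$\|\xi-\xi'\|\le2\cdot100^{-j},\qquad\|b(\xi)-b(\xi')\|\ge10^{-j}\big(\tfrac12-\tfrac29\big)\ge\tfrac14\,10^{-j}.$$
Take $u=\big(b/2,\sqrt{1-\|b\|^2/4}\big)$. The distance bound follows. Inner products are nonnegative because $\|b/2\|^2<1/2$. ∎

The second lemma says that one extra coordinate can enforce any data-dependent choice of subgradients. A *history* is a sequence $p$ of at most $T$ batches, and $p\mu$ denotes $p$ followed by $\mu$.

**Lemma 4.3.** *Let $B:\mathbb R^D\to\mathbb R$ be convex with $B(0)=0$, and let $0<\sigma\le\frac12$. Suppose each history $p$ is given a point $X_p$ and a subgradient $g_p\in\partial B(X_p)$, with $\|g_p\|\le\sqrt2$, $X_\emptyset=0$ and $X_{p\mu}=X_p-g_p$.*

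*Then there is a piecewise linear $f\in\mathcal F(2,\infty)$ on $\mathbb R^{D+1}$, with $f(0,z)=0$, whose iterate with step size $1$ after history $p$ is $(X_p,w_p)$ for some $w_p\in[0,2\sigma]$. Each $f(\cdot,z)$ is differentiable at all these points.*

*Proof.* Choose generic numbers $\gamma_z\in(0,\sigma]$, so that $\gamma(\mu)=\sum_z\mu(z)\gamma_z$ is injective on the finite set $\mathcal M$. Let $\delta$ be the smallest gap between points of $\{0\}\cup\gamma(\mathcal M)$, and fix $\lambda\in(0,\frac12)$ with $2\sigma\lambda<\delta$. Define
$$w_\emptyset=0,\qquad w_{p\mu}=\lambda w_p+\gamma(\mu).$$
Then $w_p\in[0,2\sigma]$ and $w_{p\mu}\in[\gamma(\mu),\gamma(\mu)+\delta)$. So $w_{p\mu}$ is nonzero and determines both $\mu$ and $w_p$. By induction, all the $w_p$ are distinct. Let
$$f(X,w,z)=\max_p\Big\{B(X_p)+\langle g_p,X-X_p\rangle+(1-\lambda)\big(w_pw-\tfrac12w_p^2\big)\Big\}-\gamma_zw.$$

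Evaluate this at $(X_p,w_p)$. The first two terms of any piece sum to at most $B(X_p)$, with equality for piece $p$. The third term is maximized only by piece $p$. Hence this piece alone is active, and a step with batch $\mu$ leads to $(X_p-g_p,\ \lambda w_p+\gamma(\mu))=(X_{p\mu},w_{p\mu})$. ∎

*Proof of Theorem 4.1.* By Lemma 2.1(a), we may take $\eta=1$ and $L=7$. Our loss will be only $2$-Lipschitz, and Section 6.1 uses the slack. The moves of the strategy now have length at most $\kappa=\min\{1,1/(256r)\}$.

Let $u$ be as in Lemma 4.2. On $\mathbb R^m\times\mathbb R^{8m+1}$, let $B(x,y)$ be the supremum of the two families of affine functions
$$-\langle u(\xi'),y\rangle\qquad\text{and}\qquad\langle u(\xi'),y\rangle-\langle v,x-\xi'\rangle-\tfrac12,$$
indexed by $\|\xi'\|\le r$ and $\|v\|\le\kappa$. Fix $\xi$ with $\|\xi\|\le r$.

At $(\xi,0)$, the first family vanishes and the second is at most $2\kappa r-\frac12<0$. Hence $B(\xi,0)=0$ and
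$$(0,-u(\xi))\in\partial B(\xi,0).\tag{6}$$

At $(\xi,u(\xi))$, the first family is nonpositive. The second is at most
$$\tfrac12-\tfrac12\|u(\xi)-u(\xi')\|^2+\kappa\|\xi-\xi'\|\le\tfrac12.$$
The value $\frac12$ is attained at $\xi'=\xi$ for every $v$. Hence
$$(-v,u(\xi))\in\partial B(\xi,u(\xi))\qquad\text{for all }\|v\|\le\kappa.\tag{7}$$

Using (6) and then (7) produces the two steps
$$(\xi,0)\ \to\ (\xi,u(\xi))\ \to\ (\xi+v,0).$$
At each even step $t$, choose $v=\xi^t-\xi^{t-2}$, which depends only on earlier batches. Lemma 4.3 turns these choices into a loss on $\mathbb R^{9m+2}$. The hidden part has norm at most $2$, and at most $2\sigma$ at even times. ∎

**Corollary 4.4.** *Every function of the first $\lfloor T/2\rfloor$ batches with values of norm at most $c\eta L\sqrt T$ in $\mathbb R^m$ is the visible part of $x^T$ for some $f\in\mathcal F(L,\infty)$ on $\mathbb R^{9m+2}$. In particular, $\mathfrak B(c\eta L\sqrt T)\subseteq\mathcal R(L,\infty)$. Likewise, fixed-permutation SGD with at least two passes computes every function of the ordered dataset that obeys this norm bound.*

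*Proof.* There are at least $T/5$ even times in $(\lfloor T/2\rfloor,T]$. Move toward the target in equal increments at these times. Each increment is at most $5c\eta L/\sqrt T$, so for small $c$ this is an $r$-strategy with $r=c\eta L\sqrt T$. ∎

### 4.2 Smooth Losses with Step Size above $2/\beta$

The previous construction reads the data through arbitrarily small differences in the iterate. A smooth loss cannot do this, so we amplify the differences first.

**Theorem 4.5.** *If $\beta>2/\eta$ and (2) holds, then $\mathfrak B(c\rho)\subseteq\mathcal R(L,\beta)$. The iterates in the construction have norm $O(\rho)$.*

*Proof.* Take $\eta=1$ and $L=4$. Decreasing $\beta$ only shrinks the class of losses, so we may replace $\varepsilon$ by $\varepsilon/4$. Thus assume $0<\varepsilon\le\frac14$ and $\beta=2/(1-\varepsilon)$. Put
$$\kappa=\sqrt{\frac{\varepsilon}{8T}},\qquad\zeta=\frac1{8n^2},\qquad Q(s,u)=\max\Big\{|u|,\ 2|u|-\kappa s-\frac\varepsilon8\Big\}.$$

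*Step 1: one oscillator.* Run GD on the envelope $Q^{1/\beta}$ from $(s_1,u_1)=(0,\zeta)$. Write $(-v_t,a_t)$ for the gradient at time $t\le T$. By (4), it is a subgradient of $Q$ at
$$(\hat s_t,\hat u_t)=(s_t+v_t/\beta,\ u_t-a_t/\beta).$$
All subgradients of $Q$ lie in the convex hull of $(0,\pm1)$ and $(-\kappa,\pm2)$. Therefore $0\le v_t\le\kappa$, $|a_t|\le2$, and
$$v_t\ge\kappa(|a_t|-1),\qquad0\le\kappa\hat s_t\le\kappa^2T=\varepsilon/8.\tag{8}$$

Suppose $u_t>0$, the other sign being symmetric. We must have $\hat u_t\ge0$. Indeed, $\hat u_t<0$ would force $a_t<0$ and hence $\hat u_t>u_t$. We claim that
$$a_t\ge\min\{2,\ (2+\varepsilon)u_t\}.\tag{9}$$
If $\hat u_t=0$, then $a_t=\beta u_t$, and (9) holds. If $\hat u_t>0$ and $a_t<2$, then $a_t\ge1$ and the first branch of $Q$ is active. This gives $\hat u_t\le\kappa\hat s_t+\varepsilon/8\le\varepsilon a_t/4$. So
$$u_t=\frac{a_t}\beta+\hat u_t\le\frac{a_t}2\Big(1-\frac\varepsilon2\Big),$$
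which proves (9).

If $u_t\le1+\varepsilon$, then (9) gives $|u_{t+1}|=a_t-u_t$. Using (9) for the lower bound and $\hat u_t\ge0$ for the upper bound,
$$\min\{1-\varepsilon,\ (1+\varepsilon)u_t\}\le|u_{t+1}|\le a_t(1-1/\beta)\le1+\varepsilon.$$
By induction, $|u_t|\le1+\varepsilon$ at all times, and $|u_t|\ge1-\varepsilon$ once $(1+\varepsilon)^{t-1}\zeta\ge1$. By (2), this happens by time $T/2$. From then on, $|a_t|\ge3/2$ by (9), and $v_t\ge\kappa/2$ by (8). Thus
$$s_T\ge\kappa T/4\ge\sqrt{\varepsilon T}/12.\tag{10}$$

*Step 2: one oscillator for each dataset.* Let $\Phi\in\mathfrak B(s_T)$. Choose unit vectors $\theta_S\in\mathbb R^{m+1}$ whose first $m$ coordinates are $\Phi(S)/s_T$. Let $\alpha=1-1/\beta\ge\frac12$. For $X=(x,y,w)\in\mathbb R^{m+1}\times\mathbb R^{\mathcal S}\times\mathbb R^{\mathcal Z}$, define
$$P_S(X)=\langle\mu_S,w\rangle-\frac\alpha2\|\mu_S\|^2+Q\big(\langle\theta_S,x\rangle,\ y_S+\zeta\big),$$
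$$P=\max\Big\{0,\ \max_{S\in\mathcal S}P_S\Big\},\qquad f(X,z)=P^{1/\beta}(X)-w_z.$$
The function $P$ is $\sqrt6$-Lipschitz, so $f\in\mathcal F(4,\beta)$. We claim that the iterates on the dataset $S$ are
$$X^t=\big(s_t\theta_S,\ (u_t-\zeta)e_S,\ \mu_S\big)\qquad(1\le t\le T),\tag{11}$$
where $e_S$ is the coordinate vector indexed by $S$.

For every $S'$, we have $P_{S'}(0)\le-\frac1{4n}+2\zeta\le0$. So the origin minimizes $P$, the envelope has zero gradient there, and $X^1=(0,0,\mu_S)$.

Assume (11) at time $t$, and put
$$g=(-v_t\theta_S,\ a_te_S,\ \mu_S),\qquad\hat X=X^t-g/\beta=\big(\hat s_t\theta_S,\ (\hat u_t-\zeta)e_S,\ \alpha\mu_S\big).$$
Then $g\in\partial P_S(\hat X)$ and $P_S(\hat X)\ge\frac\alpha2\|\mu_S\|^2>0$. For $S'\ne S$, we have $\|\mu_S-\mu_{S'}\|^2\ge2/n^2$, so (8) gives
$$P_{S'}(\hat X)\le\frac\alpha2\|\mu_S\|^2-\frac\alpha2\|\mu_S-\mu_{S'}\|^2+2\zeta<\frac\alpha2\|\mu_S\|^2.$$
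Hence $g\in\partial P(\hat X)$, and $\nabla P^{1/\beta}(X^t)=g$ by (4). The linear term of the loss cancels the last block of $g$. This proves (11) at time $t+1$.

The visible part of $X^T$ is therefore $\Phi(S)$, and (10) gives the radius. Finally, $\|X^t\|\le\kappa T+3=O(\sqrt{\varepsilon T})$. ∎

### 4.3 The Structure Theorem

**Theorem 4.6.** *Under the standing assumptions,*
$$\mathcal R(L/2,2/\eta)+\mathfrak B(c\rho)\subseteq\mathcal R(L,\beta)\subseteq\mathcal R(L,2/\eta)+\mathfrak B(\sqrt2\rho).$$

*Proof.* The second inclusion is Lemma 3.1. For the first, note that $\mathfrak B(c\rho)\subseteq\mathcal R(L/2,\beta)$. This is trivial if $\varepsilon=0$, is Theorem 4.5 if $0<\varepsilon<1$, and is Corollary 4.4 if $\varepsilon=1$. Now apply Lemma 2.1(b). ∎

For $\beta=\infty$, the same proof gives the same two inclusions for fixed-permutation SGD with at least two passes, with rules defined on ordered datasets.

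## 5 Realizing Stable Rules

### 5.1 Lipschitz Functions of a Mean Embedding

We turn to the term $\eta LT/n$. A *feature map* assigns to each example a vector $\phi_z$ of norm at most $1$ in some Euclidean space. Its mean over a dataset is $\phi_S=\sum_z\mu_S(z)\phi_z$. Linear losses compute linear functions of $\phi_S$. Smooth convex losses compute all Lipschitz functions of it, at the same scale.

**Lemma 5.1.** *Suppose that, for some feature map and all $S,S'$,*
$$\|\Phi(S)\|\le\frac{\eta LT}{32},\qquad\|\Phi(S)-\Phi(S')\|\le\frac{\eta LT}{32}\|\phi_S-\phi_{S'}\|.$$
*Then $\Phi$ is realized by a loss in $\mathcal F(L,1/\eta)$.*

*Proof.* Take $\eta=1$ and $L=4$, and put $\Psi_S=\Phi(S)/(T-1)$. Then $\|\Psi_S\|\le\frac14$, and $\Psi$ is $\frac14$-Lipschitz in $\phi_S$. Define
$$y_S=\sqrt{1+\tfrac14\|\phi_S\|^2-\|\Psi_S\|^2},\qquad a_S=\big(-\Psi_S,\ \tfrac12\phi_S,\ 2-y_S\big),\qquad V_S=\big(\Psi_S,\ \tfrac12\phi_S,\ y_S\big).$$
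Note that $y_S\in[\sqrt{15}/4,\sqrt5/2]$ and $a_S+V_S=(0,\phi_S,2)$.

Let $K$ be the convex hull of $0$ and all the $a_S$. We claim that $V_S$ is an outer normal to $K$ at $a_S$. Write $\Delta$ for the value of a quantity at $S'$ minus its value at $S$. Then
$$|\Delta y|=\frac{|\Delta(y^2)|}{y_S+y_{S'}}\le\frac{\frac12\|\Delta\phi\|+\frac12\|\Delta\Psi\|}{\sqrt{15}/2}\le\frac13\|\Delta\phi\|.$$
Apply the identity $2\langle v,\Delta v\rangle=\Delta\|v\|^2-\|\Delta v\|^2$ to each of the three blocks. The differences of squared norms cancel by the definition of $y_S$, which leaves
$$2\langle V_S,a_{S'}-a_S\rangle=\|\Delta\Psi\|^2+(\Delta y)^2-\tfrac14\|\Delta\phi\|^2\le\big(\tfrac1{16}+\tfrac19-\tfrac14\big)\|\Delta\phi\|^2\le0.$$
Also $\langle V_S,0-a_S\rangle\le\frac1{16}-y_S(2-y_S)<0$. This proves the claim. Consequently,
$$\operatorname{Proj}_K(a_S+tV_S)=a_S\qquad(t\ge0).$$

Now let
$$f(X,z)=\max_{a\in K}\big\{\langle a,X\rangle-\tfrac12\|a\|^2\big\}-\langle(0,\phi_z,2),X\rangle.$$
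Its gradient is $\operatorname{Proj}_K(X)-(0,\phi_z,2)$. Since $\|a_S\|\le1.2$, we have $f\in\mathcal F(4,1)$.

On the dataset $S$, the first step leads to $a_S+V_S$, because $0\in K$. Every later step adds $V_S$. So $X^t=a_S+tV_S$, whose visible part is $(t-1)\Psi_S$. ∎

We can combine this with the results of Section 4.

**Theorem 5.2.** *Suppose that, for some feature map and all $S,S'$,*
$$\|\Phi(S)\|\le c\,\eta LT,\qquad\|\Phi(S)-\Phi(S')\|\le c\big(\rho+\eta LT\|\phi_S-\phi_{S'}\|\big).\tag{12}$$
*Then $\Phi\in\mathcal R(L,\beta)$.*

*Proof.* If $\rho=0$, apply Lemma 5.1. Otherwise, choose a maximal family of datasets whose means $\phi_S$ are at pairwise distance at least $\rho/(\eta LT)$. On this family, $\Phi$ is a $2c\eta LT$-Lipschitz function of $\phi_S$. Extend that function by Kirszbraun's theorem, and let $\Phi_1(S)$ be the value of the extension at $\phi_S$.

Every mean is within $\rho/(\eta LT)$ of a mean in the family. So $\|\Phi(S)-\Phi_1(S)\|\le4c\rho$, and $\|\Phi_1(S)\|\le5c\eta LT$. For small $c$, Lemma 5.1 gives $\Phi_1\in\mathcal R(L/2,2/\eta)$. Theorem 4.6 completes the proof. ∎

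### 5.2 The Optimal Modulus

A *modulus* is a nondecreasing subadditive function $\omega$ on the nonnegative integers with $\omega(0)=0$. A rule is *$\omega$-stable* if
$$\|\Phi(S)-\Phi(S')\|\le\omega(\operatorname{dist}(S,S'))\qquad\text{for all }S,S'.$$
Stability is unaffected by adding a constant vector to a rule, so we also require that $\Phi$ vanish on some dataset. Let
$$\omega^*(k)=\rho+\frac{\eta LT}n\cdot\frac k{\sqrt{\min\{k,q\}}}.$$

**Theorem 5.3.** *If $\omega(k)\le c\,\omega^*(k)$ for $1\le k\le n$, then every $\omega$-stable rule, in any dimension $m$, belongs to $\mathcal R(L,\beta)$. Conversely, if every real-valued $\omega$-stable rule belongs to $\mathcal R(L,\beta)$, then $\omega(k)\le C\omega^*(k)$ for $1\le k\le n$.*

*Proof.* For the first claim, let $\phi_z$ be the coordinate vectors of $\mathbb R^{\mathcal Z}$, so that $\phi_S=\mu_S$. If $\operatorname{dist}(S,S')=k\ge1$, then $\mu_S-\mu_{S'}$ has $\ell_1$ norm $2k/n$ and at most $\min\{2k,q\}$ nonzero entries. Hence
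$$\|\mu_S-\mu_{S'}\|\ge\frac k{n\sqrt{\min\{k,q\}}}.$$
Also $\|\Phi(S)\|\le\omega(n)\le2c\eta LT$. So Theorem 5.2 applies.

For the converse, fix $k$ and put
$$k'=\max\{1,\lfloor k/2\rfloor\},\qquad J=\min\{k',\lfloor q/2\rfloor\},\qquad b=\lfloor k'/J\rfloor.$$
Then $k/6\le bJ\le\min\{k,n/2\}$ and $J\ge\min\{k,q\}/3$. Choose $S$ with at least $b$ copies of each of $2J$ distinct examples.

The rule $S'\mapsto\omega(\operatorname{dist}(S,S'))$ is $\omega$-stable, and hence realizable. The dataset given by Theorem 3.2(b) is at distance $bJ$ from $S$. Therefore
$$\omega(k)\le6\,\omega(bJ)\le6\big(3\rho+2\eta LT\,b\sqrt J/n\big)\le C\omega^*(k).\qquad∎$$

In particular, the worst-case effect of one replacement on $\beta$-smooth losses is $\Theta(\rho+\eta LT/n)$.

**Remark 5.4 (Averaged output).** Theorems 4.6, 5.2 and 5.3 also hold when the output is $\frac1T\sum_{t=1}^Tx^t$. The upper bounds hold at every time. In Corollary 4.4, Theorem 4.5 and Lemma 5.1, the visible trajectory has the form $\lambda_t\Phi(S)$, where $\lambda_t$ does not depend on $S$ and has average at least $c$. So it suffices to enlarge the target by a constant factor.

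## 6 Implications of Our Constructions

### 6.1 Lower Bounds under Random Initialization

The loss can erase the initial point before it starts to compute.

**Theorem 6.1.** *For every $r$-strategy and every $R>0$ there is $f\in\mathcal F(L,\infty)$ on $\mathbb R^{9m+3}$ with the following property. Start (1) at any point of norm at most $R$ outside finitely many parallel hyperplanes. After a delay $t_0\le C(1+R/(\eta L))$, which depends only on that point, the visible coordinates follow the strategy applied to the remaining batches. All iterates have norm at most $C(R+r+\eta L)$.*

*The hyperplanes can be chosen to have probability zero under any given initial distribution.*

*Proof.* Take $\eta=1$ and $L=7$. Let $f_0(X,z)$ be the $2$-Lipschitz loss from the proof of Theorem 4.1. It vanishes at $X=0$, and its iterates have norm at most $r+2$.

Let $H$ be the Huber function, so that $H(0)=0$ and $\nabla H$ is the projection onto the unit ball. Fix $M\in[8R+7,8R+8]$ and $M'=M+3\lceil r+2\rceil$. Add one coordinate $s$, and set
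$$f(X,s,z)=\max\{f_0(X,z),\ H(X)+3(M-s)\}+3\max\{M'-s,0\}.$$
This loss is convex and $7$-Lipschitz. Since $|H(X)-f_0(X,z)|\le3\|X\|$, only the Huber branch is active when $M-s>\|X\|$. Only $f_0$ is active when $s-M>\|X\|$.

Assume that the initial value of $s$ is not in $M+3\mathbb Z$. Every step changes $s$ by a multiple of $3$, so $s$ never equals $M$ or $M'$.

On the Huber branch, $s$ grows by $6$ per step, and $\|X\|$ decreases by $1$ per step until $X$ is exactly zero. This takes at most $\lceil R\rceil$ steps, during which $M-s\ge R+1>\|X\|$. Then $X$ stays at zero until the first time $t_0\le2R+3$ at which $s>M$.

From then on, $s$ grows by $3$ per step, while $\|X\|$ grows by at most $2$. So $f_0$ remains active. Once $s$ passes $M'$ it stops, and $s-M>r+2\ge\|X\|$ at all later times. Thus $X$ follows the iterates of $f_0$ from time $t_0$ on.

For a given initial distribution, all but countably many values of $M$ give the exceptional hyperplanes probability zero. ∎

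**Corollary 6.2.** *Let $T\ge C(1+R/(\eta L))$, and draw the initial point from any distribution on the ball of radius $R$, independently of the sampling.*

*(a) For every $\Phi\in\mathfrak B(c\eta L\sqrt T)$, there is a loss in $\mathcal F(L,\infty)$ on which the visible output of GD is $\Phi(S)$ with probability one.*

*(b) There are a loss in $\mathcal F(L,\infty)$ and two neighboring datasets on which the outputs of GD are at expected distance $\Omega(\eta L\sqrt T)$. For SGD with replacement, or with a uniformly random fixed permutation, the expected distance is $\Omega(\min\{1,T/n\}\,\eta L\sqrt T)$.*

*Proof.* We have $t_0\le T/4$. For (a), use a strategy that reaches $\Phi(S)$ within $T/2$ steps and then stays there.

For (b), let one dataset contain a marked example once, and let the other not contain it. Put $r=c\eta L\sqrt T$. Use the strategy that waits until a batch contains the marked example, and then advances by $r/T$ per move in a fixed direction. If the example appears in $(t_0,T/2]$, the outputs differ by $\Omega(r)$. This is certain for GD, and has probability $\Omega(\min\{1,T/n\})$ for both forms of SGD. ∎

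When $\eta L\sqrt T\le R$, these runs stay in a ball of radius $CR$. The corollary therefore also applies to the projected methods on that ball.

### 6.2 Generalization Error for Step Sizes above $2/\beta$

For a distribution $\mathcal D$ and a sample $S\sim\mathcal D^n$, let $F_{\mathcal D}$ and $F_S$ be the population and empirical risks. Stability bounds the expected generalization error (Hardt et al., 2016, Theorem 2.2). So Theorem 3.2(a), with all coordinates visible, gives
$$\mathbb E\big[F_{\mathcal D}(x^T)-F_S(x^T)\big]\le3L\rho+2\eta L^2T/n.$$
The first term dominates, up to a constant, when $T\le\varepsilon n^2$. We show that it is attained, using the unobserved-coordinate device of Shalev-Shwartz et al. (2010).

**Theorem 6.3.** *Let $\beta>2/\eta$ and assume (2). There are a finite set $\mathcal Z$, a distribution $\mathcal D$ on it, and $f\in\mathcal F(L,\beta)$ such that GD has expected generalization error and expected excess risk at least $cL\rho$. Its iterates have norm $O(\rho)$.*

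*Proof.* We use the notation from the proof of Theorem 4.5. Let $m=2^n$, and let an example $z$ be a uniformly random subset of $[m]$. With probability at least $1-1/e$, some $j\in[m]$ lies in none of the examples of $S$. In that case let $\theta_S=e_j$ for the least such $j$. Otherwise let $\theta_S=e_{m+1}$. Define
$$\psi_z(X)=\max\big(\{0\}\cup\{x_j:j\in z\}\big),\qquad f(X,z)=(P+\psi_z)^{1/\beta}(X)-w_z.$$
Then $f\in\mathcal F(5,\beta)$.

For $z\in S$, the function $\psi_z$ attains its minimum $0$ at every point whose $x$-block is a multiple of $\theta_S$. So every subgradient of $P$ used to prove (11) is also a subgradient of $P+\psi_z$. The iterates are therefore still given by (11).

It follows that $F_S(X^T)\le P(X^T)\le4$. On the other hand, $P\ge0$, and the envelope lies at most $4^2/(2\beta)\le4$ below $P+\psi_z$. So $f(X^T,z)\ge\psi_z(X^T)-5$ for every $z$. A fresh example contains $j$ with probability $\frac12$, and hence
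$$\mathbb E\,F_{\mathcal D}(X^T)\ge0.3\,s_T-5,\qquad\text{while}\qquad F_{\mathcal D}(0)=0.$$
By (10), both errors are $\Omega(\sqrt{\varepsilon T})$ when the constant in (2) is large enough. The rescaling in Lemma 2.1(a) multiplies loss values by $\eta L^2/25$. ∎

## 7 Discussion and Open Problems

The two terms in the stability bound behave differently. The term $\rho$ can be filled by any function of the data. The term $\eta LT/n$ can be filled by any Lipschitz function of a mean embedding, but not by every stable rule. An analysis that predicts the output of GD to an accuracy much finer than $\rho$ must therefore use more about the loss than convexity and its Lipschitz and smoothness constants.

Theorem 4.6 reduces the description of individual realizable rules to the nonexpansive class $\mathcal R(L,2/\eta)$. For bounded $q$, Theorems 3.2(a) and 5.3 describe that class up to constants. For large $q$ we have found its optimal modulus, but we have no intrinsic test for whether a given rule belongs to it.

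Our losses can have exponentially many pieces. The low-dimensional construction relies on exact arithmetic, and the smooth one uses a coordinate for each dataset. It remains to determine which rules can be realized at the radius $\rho$ by losses of polynomial size, with limited precision or noisy gradients.
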